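# Matrix Quantile Factor Model under Common Volatility: Harmonic-Mean Rates and a Threshold for Partial Exact Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the check loss estimator of the matrix quantile factor model when independent errors are multiplied by a common volatility that may approach or equal zero. The dimensions $p_1,p_2$ and the sequence length $T$ grow proportionally, and the estimator is a global minimizer over a bounded set. If effectively only $T^{o(1)}$ periods are nearly noiseless, the estimated loadings agree with the solution of an explicit convex program up to $T^{-9/8+o(1)}$ in the average Frobenius norm. We solve the program in two regimes, with identically distributed standardized errors. When the calmest periods do not dominate, the loading errors are asymptotically normal on a scale proportional to the harmonic mean of the volatilities. In the simulation design of Kong, Liu, Yu and Zhao (2022), the estimator is therefore faster by a factor of order $\log T$ than their rate. Under Gaussian noise it beats least squares with known factors by the same order. When finitely many periods are noiseless, we find a phase transition for median estimation with one row factor and one column factor. Above an explicit threshold, a positive fraction of the loadings is recovered with no error at all, up to a common scale. The fraction solves a mean-field equation that does not involve the noise distribution.

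## 1 Introduction

We study matrix sequences with low-rank conditional quantiles and a noise level that changes over time. The matrix quantile factor model of Kong, Liu, Yu and Zhao (2022), henceforth KLYZ, combines the row-column structure of Wang, Liu and Chen (2019) with the quantile factors of Chen, Dolado and Gonzalo (2021). KLYZ show that minimizing the check loss estimates the loadings at rate $(\min\{p_1p_2,p_1T,p_2T\})^{-1/2}$. They also prove a central limit theorem for a smoothed estimator under bounded error densities.

Their simulations contain a surprise. With Gaussian noise, the median estimator has about half the error of the projected estimator of Yu, He, Kong and Zhang (2022), although one expects a median to lose to least squares. KLYZ attribute this to the competitor's use of a single iteration. However, the noise in their period $t$ is multiplied by a Gaussian variable $g_t$, so some periods are much calmer than others. The estimator is not told which ones. This leads to our question: *how much does the check loss estimator gain from calm periods?*

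On the matrix structure, calm periods are unusually valuable. A row loading is fitted to $p_2T$ observations, so its score has size $(p_2T)^{1/2}$. One noiseless period contributes $p_2$ kinks to the loss. When $T\asymp p_2$ the two quantities have the same order, and a single period can change the limit law. In a vector factor model, one period contributes one kink against a score of size $T^{1/2}$. There is also a complication. A noiseless period places a kink at the true row loading only through those columns whose loadings are themselves exact, so rows and columns must be analyzed together.

On the quantile side, the sandwich formula for heteroscedastic quantile regression already contains a harmonic mean of scales (Koenker, 2005). Knight (1998) treats regression with unbounded densities, and Devroye et al. (2023) study location estimation with very unequal variances. These works have no latent factors. For vector quantile factor models, Liu (2026) accommodates a common volatility by conditioning and obtains the usual rate. Shen and Xia (2023) obtain optimal rates for quantile tensor decomposition with identically distributed noise and sparse corruptions. In robust principal component analysis, convex relaxations recover a whole matrix from clean entries scattered at random (Candès et al., 2011; Ganesh et al., 2010). To our knowledge, neither a limit law nor an exact recovery threshold is available for factor estimates with vanishing volatility.

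We give three results for $p_1\asymp p_2\asymp T$.

1. Theorem 3.2 reduces the nonsmooth, nonconvex estimator to a convex program. It covers any quantile level and any fixed numbers of factors, and needs no moments of the errors or smoothness of their densities.
2. Theorem 4.2 gives a normal limit and the exact size of the loading error when the calmest periods do not dominate. In the KLYZ design with Gaussian noise, the ratio of this error to that of least squares with known factors and column loadings is asymptotically $\pi/(2\log T)$.
3. Theorem 4.4 establishes the phase transition in the one-factor median model. For example, let $p_1=p_2=T$ and let all loadings and factors equal $\pm1$. With one noiseless period, the fraction of exactly recovered loadings tends to zero. With two it tends to about 94%, and with three to about 99.7%, even if all other periods carry Cauchy noise.

Section 2 describes the model and the convex program, and Section 3 gives the approximation. Section 4 derives the two limit laws. Section 5 returns to the KLYZ simulations, and Section 6 concludes. All proofs are in the Supplementary Material below.

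## 2 Model and Methodology

We observe
$$X_t=RF_tC'+\sigma_tE_t,\qquad t=1,\dots,T. \tag{1}$$
Here $R$ is $p_1\times k_1$ with rows $r_i'$, $C$ is $p_2\times k_2$ with rows $c_j'$, and the entries $e_{ijt}$ of $E_t$ have $\tau$-quantile zero. We condition on the loadings, factors and volatilities, and treat them as nonrandom. We normalize $R'R=p_1I$ and $C'C=p_2I$. The Frobenius norm is $\|\cdot\|$, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms.

Let $M=M_T$ satisfy $\log T\le M=T^{o(1)}$, and let $\rho_\tau(u)=(\tau-1\{u\le0\})u$. The estimator $(\hat R,\hat C,\hat F_1,\dots,\hat F_T)$ is any global minimizer of
$$\sum_{i,j,t}\rho_\tau(X_{ijt}-\bar r_i'\bar F_t\bar c_j) \tag{2}$$
subject to $\bar R'\bar R=p_1I$, $\bar C'\bar C=p_2I$ and $\|\bar r_i\|,\|\bar c_j\|,\|\bar F_t\|\le 2M$. This is the KLYZ estimator, with a parameter set that grows slowly enough for our arguments but contains Gaussian loadings. Their further diagonality constraints only select a rotation.

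We remove the rotation by defining
$$\hat U=\hat R(R'\hat R/p_1)^{-1}-R,\qquad \hat V=\hat C(C'\hat C/p_2)^{-1}-C,\qquad \hat\Delta_t=\frac{R'\hat R\hat F_t\hat C'C}{p_1p_2}-F_t.$$
The inverses exist with probability tending to one (Lemma S.2). The fitted matrices are then $(R+\hat U)(F_t+\hat\Delta_t)(C+\hat V)'$, and $\hat h=(\hat U,\hat V,\hat\Delta_1,\dots,\hat\Delta_T)$ belongs to
$$\mathcal H=\{h=(U,V,\Delta_1,\dots,\Delta_T):R'U=0,\ C'V=0\}.$$
The distance between loading spaces used by KLYZ satisfies
$$\mathcal D^2(R,\hat R):=1-\frac{\|R'\hat R\|^2}{k_1p_1^2}=1-\frac1{k_1}\operatorname{tr}\{(I+\hat U'\hat U/p_1)^{-1}\}. \tag{3}$$

To define the convex program, put
$$d_t(h)=UF_tC'+RF_tV'+R\Delta_tC',\qquad \psi_{ijt}=(\tau-1\{e_{ijt}\le0\})1\{\sigma_t>0\},$$
$$\mathcal L_{ijt}(x)=E\{\rho_\tau(\sigma_te_{ijt}-x)-\rho_\tau(\sigma_te_{ijt})\}.$$
Write $\Psi_t=(\psi_{ijt})_{ij}$. The program minimizes
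$$\mathcal Q(h)=\sum_{i,j,t}\{\mathcal L_{ijt}(d_{ijt}(h))-\psi_{ijt}d_{ijt}(h)\} \tag{4}$$
over $\mathcal H$. Randomness enters (4) only through its linear term. We do not expand $\mathcal L_{ijt}$, since it is nearly quadratic in an ordinary period and has a kink in a noiseless one.

## 3 Estimation of the Factor Spaces

**Assumption 3.1.**

1. $k_1,k_2$ are fixed, $p_1\asymp p_2\asymp T$, and $\|r_i\|,\|c_j\|,\|F_t\|\le M$. The eigenvalues of $\Sigma_1=T^{-1}\sum_tF_tF_t'$ and $\Sigma_2=T^{-1}\sum_tF_t'F_t$ are bounded away from zero and infinity.
2. The $e_{ijt}$ are independent, with $P(e_{ijt}\le0)=\tau\in(0,1)$. Their densities are at most $\bar f$ everywhere and at least $\underline f>0$ on a fixed interval around zero.
3. $0\le\sigma_t\le M$ and $\sum_t\min\{1,(T\sigma_t)^{-1}\}\le M$, with $1/0=\infty$.

The first two parts are close to the conditions of KLYZ. The density bounds apply only to the standardized errors, so the actual errors may have unbounded densities or be identically zero. The sum in the third part is an effective count of the periods whose volatility is below $1/T$, the usual size of the estimation error.

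**Theorem 3.2.** *Under Assumption 3.1, the following holds with probability tending to one. The function $\mathcal Q$ has a minimizer $h^*$ on $\mathcal H$, its components $(U^*,V^*)$ are unique, and*
$$\mathcal Q(\hat h)-\mathcal Q(h^*)\le T^{3/4+o(1)},\qquad \frac{\|\hat U-U^*\|}{\sqrt{p_1}}+\frac{\|\hat V-V^*\|}{\sqrt{p_2}}\le T^{-9/8+o(1)}.$$

The remainder is polynomially smaller than $1/T$, so the program determines the limit law in both regimes below. The proof uses a feature of the matrix model. Its average error is so small that the preliminary Frobenius bound already makes every fitted entry accurate to $T^{-1/2+o(1)}$.

## 4 Limit Distributions

In this section the $e_{ijt}$ have a common Lipschitz density $f$.

### 4.1 The Harmonic Mean

Suppose that all $\sigma_t>0$. Let $\sigma_H=(T^{-1}\sum_t\sigma_t^{-1})^{-1}$ be their harmonic mean, and define
$$\Phi_1=\frac{\sigma_H}{T}\sum_t\frac{F_tF_t'}{\sigma_t},\qquad \Phi_2=\frac{\sigma_H}{T}\sum_t\frac{F_t'F_t}{\sigma_t}.$$
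Let $\Phi_l(\gamma)$ be the same sums restricted to $\mathcal T_\gamma=\{t:\sigma_t\ge T^{-\gamma}\}$.

**Assumption 4.1.** For $l=1,2$, $\Phi_l$ is bounded, the smallest eigenvalue of $\Phi_l(1/3)$ is bounded away from zero, and
$$\lim_{\gamma\uparrow1}\limsup_{T\to\infty}\operatorname{tr}\{\Phi_l-\Phi_l(\gamma)\}=0.$$

This says that the calmest periods do not dominate the harmonic sum. It holds when the volatilities lie between two positive constants. It also allows $\sigma_H\to0$, as Section 5 shows.

**Theorem 4.2.** *Under Assumptions 3.1 and 4.1, with $Z_1=\sum_t\Psi_tCF_t'$,*
$$\frac1{\sqrt{p_1}}\Big\|\hat U-\frac{\sigma_H}{f(0)p_2T}Z_1\Phi_1^{-1}\Big\|=o_p(\sigma_H/T).$$
*Consequently, for a row $\hat u_i'$ of $\hat U$ chosen uniformly at random,*
$$\frac{f(0)\sqrt{p_2T}}{\sigma_H}\,\Sigma_1^{-1/2}\Phi_1\hat u_i\ \to_d\ \mathcal N\big(0,\tau(1-\tau)I\big),$$
*and*
$$\mathcal D^2(R,\hat R)=\frac{\tau(1-\tau)\sigma_H^2}{f(0)^2p_2T}\cdot\frac{\operatorname{tr}(\Phi_1^{-1}\Sigma_1\Phi_1^{-1})}{k_1}\,\{1+o_p(1)\}.$$
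*The same statements hold for the columns, with the roles of rows and columns exchanged.*

For volatilities between two positive constants, this is the variance that KLYZ obtain for their smoothed estimator. Theorem 4.2 needs no smoothing, and when $\sigma_H\to0$ it gives a strictly faster rate.

### 4.2 Noiseless Periods

**Assumption 4.3.** Let $k_1=k_2=1$ and $\tau=1/2$.

1. There is a nonempty set $S$ of bounded size with $\sigma_t=0$ for $t\in S$.
2. The $F_t$ are bounded. The numbers $|r_i|$, $|c_j|$, $|F_t|$ for $t\in S$, and $\sigma_t$ for $t\notin S$ lie between two positive constants.
3. The empirical laws of $|r_i|$ and $|c_j|$ converge to $\nu_1$ and $\nu_2$, with means $\omega_1$ and $\omega_2$.
4. With $\Sigma=T^{-1}\sum_{t\notin S}F_t^2$, we have $\sqrt{p_2/T}\to\alpha_1$, $\sqrt{p_1/T}\to\alpha_2$ and $\Sigma^{-1/2}\sum_{t\in S}|F_t|\to b$.

Let $G(z)=P(|\mathcal N(0,1)|\le z)$, and put $\mu_1=\alpha_1b\omega_2$ and $\mu_2=\alpha_2b\omega_1$. Let $(m_1,m_2)$ be the largest nonnegative solution of
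$$m_1=G(\mu_1m_2),\qquad m_2=G(\mu_2m_1). \tag{5}$$
More generally, for $x\ge0$ let $(g_1(x),g_2(x))$ be the largest nonnegative solution of
$$g_1=\int w\,G(\alpha_1\{wx+bg_2\})\,\nu_1(dw),\qquad g_2=\int w\,G(\alpha_2\{wx+bg_1\})\,\nu_2(dw). \tag{6}$$
Finally, let $\beta=2f(0)\Sigma^{-1/2}\sum_{t\notin S}F_t^2/\sigma_t$, which is of order $T$.

**Theorem 4.4.** *Suppose that Assumptions 3.1 and 4.3 hold.*

*(i) The empirical law of $\beta\hat u_i/r_i$, $i\le p_1$, converges weakly in probability to the symmetric law that gives $[-x,x]$ the mass*
$$\int G(\alpha_1\{wx+bg_2(x)\})\,\nu_1(dw).$$
*This law has mass $m_1$ at zero and no atom elsewhere. The analogous statement holds for the columns.*

*(ii) Let $n_1$ be the largest number of rows on which $\hat r_i/r_i$ takes exactly the same value, and define $n_2$ likewise from $\hat c_j/c_j$. Then*
$$n_1/p_1\to_pm_1,\qquad n_2/p_2\to_pm_2.$$

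*(iii) Both limits are positive if*
$$\alpha_1\alpha_2\,b^2\,\omega_1\omega_2>\pi/2,$$
*and both are zero otherwise.*

Loadings are identified only up to scale, so part (ii) describes exact recovery. It is stronger than the atom in part (i), which would only give errors of size $o_p(1/T)$. Neither the threshold nor the fractions depend on $f$ or on the volatilities outside $S$.

Equation (5) has a simple reading. A row is held at its true value when its standardized score is smaller than the force of the kinks, and that force is proportional to the fraction of exact columns. When $\mu_1=\mu_2$, (5) is the zero-temperature mean-field equation of the Gaussian random-field Ising model (Schneider and Pytte, 1977).

**Remark 4.5.** Let $p_1=p_2=p$, and let all loadings and factors be $\pm1$. Then $m_1=m_2=m$ solves $m=G(\mu m)$ with $\mu=|S|\lim\sqrt{p/T}$. A single noiseless period gives a positive exact fraction if and only if $\lim T/p<2/\pi$. The values $\mu=2$ and $\mu=3$ give $m\approx0.94$ and $m\approx0.997$.

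## 5 Comparison with Simulation Studies

KLYZ generate $X_t=RF_tC'+\theta^*g_tE_t$, with $F_t=0.2F_{t-1}+\Xi_t$ and $g_t=0.2g_{t-1}+\epsilon_t$. The entries of $R$, $C$, $\Xi_t$ and $\epsilon_t$ are independent standard normal. Those of $E_t$ are i.i.d. $\mathcal N(0,1)$, $t_3$ or $t_1$, independently of the rest. We take both autoregressions to be stationary and normalize the loadings as in Section 2.

**Corollary 5.1.** *In this design, let $\tau=1/2$, $p_1\asymp p_2\asymp T$ and $M=(\log T)^2$. Then*
$$\sqrt{p_2T}\,\log T\cdot\mathcal D(R,\hat R)\ \to_p\ \frac{\theta^*}{f(0)}\sqrt{\frac{\pi}{8k_2}}.$$
*For Gaussian errors, let $\tilde R$ be the normalized least squares estimate computed with $C$ and all $F_t$ known. Then $\sqrt{p_2T}\,\mathcal D(R,\tilde R)\to_p\theta^*/\sqrt{k_2}$, and hence*
$$\frac{\mathcal D(R,\hat R)}{\mathcal D(R,\tilde R)}=\frac{\pi}{2\log T}\{1+o_p(1)\}.$$

Thus the advantage of the median persists even against a least squares fit that needs no iteration. Table 1 evaluates the two formulas at the KLYZ values $\theta^*=3$ and $k_2=3$. No constant has been fitted. The comparison is only illustrative, since the formulas are asymptotic and the published numbers come from iterative algorithms.

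**Table 1.** The distance $\mathcal D(R,\hat R)$ under Gaussian errors. Reported values are from Table 2 of KLYZ.

| $T$ | $p_1=p_2$ | Check loss, formula | Check loss, reported | Least squares, formula | Projected estimator, reported |
|---|---|---|---|---|---|
| 20 | 20 | 0.045 | 0.04 | 0.087 | 0.08 |
| 20 | 50 | 0.029 | 0.02 | 0.055 | 0.05 |
| 20 | 80 | 0.023 | 0.02 | 0.043 | 0.04 |
| 50 | 20 | 0.022 | 0.02 | 0.055 | 0.04 |
| 50 | 50 | 0.014 | 0.01 | 0.035 | 0.04 |
| 50 | 80 | 0.011 | 0.01 | 0.027 | 0.02 |
| 80 | 20 | 0.016 | 0.01 | 0.043 | 0.03 |
| 80 | 50 | 0.010 | 0.01 | 0.027 | 0.03 |
| 80 | 80 | 0.008 | 0.01 | 0.022 | 0.02 |

## 6 Conclusion and Discussion

In the proportional regime, the check loss estimator exploits calm periods without being told where they are. When the calmest periods do not dominate, its error is governed by the harmonic mean of the volatilities. In the one-factor median model, a few noiseless periods can make most loadings exact.

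Several questions remain. Theorem 3.2 covers noiseless periods with several factors or with $\tau\ne1/2$, but we have not solved the program in those cases. Very unequal dimensions need other arguments. Finally, our results concern global minimizers, and we do not show that alternating quantile regression finds them.

## Supplementary Material

We write $\lesssim$ for inequality up to a constant, and $\tilde O(a)$ for a quantity bounded by $KM^Ka$ with $K$ constant. Bounds of the latter form hold with probability tending to one, uniformly over the stated indices and parameters.

For an array $D=(D_{ijt})$, put
$$Y(D)=\sum_{i,j,t}\{\rho_\tau(\sigma_te_{ijt}-D_{ijt})-\rho_\tau(\sigma_te_{ijt})\},\qquad\mathcal L(D)=\sum_{i,j,t}\mathcal L_{ijt}(D_{ijt}).$$
For any $h$, not necessarily in $\mathcal H$, let
$$D_t(h)=(R+U)(F_t+\Delta_t)(C+V)'-RF_tC',\qquad \|h\|^2=\|U\|^2+\|V\|^2+\sum_t\|\Delta_t\|^2.$$
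Define $\mathcal B_K=\{h:\|h\|\le M^KT^{-1/2}\}$. For fixed $K$ and large $T$, every $h\in\mathcal B_K$ gives a feasible fit in (2), because normalizing $R+U$ and $C+V$ multiplies them by matrices tending to the identity.

For $h\in\mathcal H$, orthogonality gives
$$\|d_t(h)\|^2=p_2\|UF_t\|^2+p_1\|F_tV'\|^2+p_1p_2\|\Delta_t\|^2. \tag{S.1}$$
With $Z_2=\sum_t\Psi_t'RF_t$ and $N_t=R'\Psi_tC$, we also have
$$\langle\Psi,d(h)\rangle=\langle Z_1,U\rangle+\langle Z_2,V\rangle+\sum_t\langle N_t,\Delta_t\rangle.$$

If $\sigma_t>0$, then $\mathcal L_{ijt}'(x)=P(\sigma_te_{ijt}\le x)-\tau$. If $\sigma_t=0$, then $\mathcal L_{ijt}(x)=\rho_\tau(-x)$. In both cases, for $x\ne0$,
$$\mathcal L_{ijt}(x)\gtrsim\min\{x^2/\sigma_t,|x|\},\qquad|\mathcal L'_{ijt}(x)|\lesssim\min\{1,|x|/\sigma_t\}. \tag{S.2}$$

### S.1 Proof of Theorem 3.2

**Lemma S.1.** *Consider all arrays $D$ that are sums of at most four arrays $(\bar R\bar F_t\bar C')_{t\le T}$, where all entries of $\bar R,\bar F_t,\bar C$ are at most $T$ in absolute value. With probability tending to one, uniformly over these arrays,*
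$$|\langle\Psi,D\rangle|\lesssim(T\log T)^{1/2}\|D\|+1, \tag{S.3}$$
$$Y(D)+\langle\Psi,D\rangle-\mathcal L(D)=\tilde O\big(\{T\|D\|_\infty\mathcal L(D)\}^{1/2}+T\|D\|_\infty+1\big). \tag{S.4}$$

*Proof.* There are $O(T)$ parameters. Rounding them to a grid of mesh $T^{-20}$ leaves $\exp\{O(T\log T)\}$ arrays and changes both sides of each bound by $o(1)$. For a fixed array, (S.3) follows from Hoeffding's inequality.

By the identity of Knight (1998), the variables
$$\rho_\tau(\sigma_te_{ijt}-D_{ijt})-\rho_\tau(\sigma_te_{ijt})+\psi_{ijt}D_{ijt}$$
lie in $[0,|D_{ijt}|]$. This is also true when $\sigma_t=0$. They are independent with means $\mathcal L_{ijt}(D_{ijt})$, so their total variance is at most $\|D\|_\infty\mathcal L(D)$. Bernstein's inequality gives (S.4). A union bound over the grid finishes the proof. $\square$

Setting $\bar F_t=0$ shows that the lemma also applies to any subset of periods.

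**Lemma S.2.** *With probability tending to one, $\hat h$ is well defined, $\|\hat h\|=\tilde O(T^{-1/2})$ and $\mathcal L(D(\hat h))=\tilde O(T)$.*

*Proof.* Let $\hat D_t=\hat R\hat F_t\hat C'-RF_tC'$. Then $Y(\hat D)\le0$ and $\|\hat D\|_\infty\le9M^3$. By (S.2), $\|\hat D\|^2=\tilde O(\mathcal L(\hat D))$. Lemma S.1 now gives
$$\mathcal L(\hat D)=\tilde O(\{T\mathcal L(\hat D)\}^{1/2}+T).$$
Hence $\mathcal L(\hat D)$ and $\|\hat D\|^2$ are both $\tilde O(T)$.

Since $\hat\Delta_t=R'\hat D_tC/(p_1p_2)$, we get $\sum_t\|\hat\Delta_t\|^2=\tilde O(T^{-1})$. Put
$$\tilde F_t=F_t+\hat\Delta_t=(R'\hat R/p_1)\hat F_t(C'\hat C/p_2)'.$$
The eigenvalues of $T^{-1}\sum_t\tilde F_t\tilde F_t'$ and $T^{-1}\sum_t\tilde F_t'\tilde F_t$ are bounded away from zero. Therefore $R'\hat R$ and $C'\hat C$ are invertible.

Let $P_1=I-RR'/p_1$. Then $P_1\hat D_tC=p_2\hat U\tilde F_t$. Summing squared norms over $t$ gives $p_2T\|\hat U\|^2\lesssim\|\hat D\|^2$. The bound for $\hat V$ is symmetric. $\square$

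**Lemma S.3.** *Fix $K$. Uniformly over $h\in\mathcal B_K$,*
$$\mathcal L(D(h))-\mathcal L(d(h))=\tilde O(T^{3/4}),\qquad Y(D(h))-\mathcal Q(h)=\tilde O\big(T^{3/4}+T^{1/4}\mathcal L(d(h))^{1/2}\big).$$
*The same holds with all sums restricted to any subset of periods.*

*Proof.* On $\mathcal B_K$, both $\|D(h)\|_\infty$ and $\|d(h)\|_\infty$ are $\tilde O(T^{-1/2})$. The difference
$$q_t=D_t(h)-d_t(h)=U\Delta_tC'+R\Delta_tV'+U(F_t+\Delta_t)V'$$
satisfies $\|q\|^2=\tilde O(T\|h\|^4)=\tilde O(T^{-1})$.

Put $\lambda_t=\min\{1,T^{-1/2}/\sigma_t\}$. Assumption 3.1(3) gives $\sum_t\lambda_t^2\le\sum_t\lambda_t\le MT^{1/2}$. By (S.2), the first difference in the lemma is $\tilde O(\sum_t\lambda_t\|q_t\|_1)$, and
$$\sum_t\lambda_t\|q_t\|_1\le\sqrt{p_1p_2}\,\|q\|\Big(\sum_t\lambda_t^2\Big)^{1/2}=\tilde O(T^{3/4}).$$
Also, $\langle\Psi,q\rangle=\tilde O(1)$ by (S.3). Applying (S.4) to $D(h)$ gives the second assertion. $\square$

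*Proof of the theorem.* We localize the minimizer by convexity, as in Pollard (1991). Let $h\in\mathcal H$ lie on the boundary of $\mathcal B_2$. By (S.1) and (S.2),
$$\|d(h)\|\gtrsim M^2T^{1/2},\qquad\mathcal L(d(h))\gtrsim\|d(h)\|^2/M.$$
Thus (S.3) gives $\mathcal Q(h)>0=\mathcal Q(0)$. It follows that minimizers exist and all lie in $\mathcal B_2$. Any minimizer satisfies $\mathcal L(d(h^*))\le\langle\Psi,d(h^*)\rangle=\tilde O(T)$.

Lemmas S.2 and S.3 give $\mathcal L(d(\hat h))=\tilde O(T)$ as well. Since $h^*$ is feasible,
$$\mathcal Q(\hat h)\le Y(D(\hat h))+\tilde O(T^{3/4})\le Y(D(h^*))+\tilde O(T^{3/4})\le\mathcal Q(h^*)+\tilde O(T^{3/4}).$$

Let $\mathcal T_{1/3}=\{t:\sigma_t\ge T^{-1/3}\}$. For $t\in\mathcal T_{1/3}$, we have $\|d_t(h)\|_\infty/\sigma_t\to0$ uniformly on $\mathcal B_K$. So $\mathcal L_{ijt}''\ge\underline f/\sigma_t$ on the relevant range, while the other terms of $\mathcal Q$ are convex. For fixed $K\ge2$ and $h\in\mathcal H\cap\mathcal B_K$, this gives
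$$\mathcal Q(h)-\mathcal Q(h^*)\ge\frac{\underline f}2\sum_{t\in\mathcal T_{1/3}}\frac{\|d_t(h-h^*)\|^2}{\sigma_t}. \tag{S.5}$$

At most $MT^{2/3}$ periods lie outside $\mathcal T_{1/3}$, and they contribute $o(1)$ to $\Sigma_1$ and $\Sigma_2$. By (S.1), the right side of (S.5) is therefore at least a constant times
$$T^2M^{-1}(\|U-U^*\|^2+\|V-V^*\|^2).$$
This proves uniqueness. Taking $h=\hat h$ gives $\|\hat U-U^*\|^2+\|\hat V-V^*\|^2=\tilde O(T^{-5/4})$. $\square$

### S.2 Proof of Theorem 4.2

We have $1\lesssim\operatorname{tr}\Phi_1(1/3)\le\sigma_HM^3$, so $M^{-3}\lesssim\sigma_H\le M$. Fix $\gamma\in(1/2,1)$, and let $\epsilon_\gamma=\operatorname{tr}\{\Phi_1-\Phi_1(\gamma)\}$. This trace is the same for $\Phi_2$.

With $P_2=I-CC'/p_2$, define $h^\gamma\in\mathcal H$ by
$$U^\gamma=\frac{\sigma_HP_1Z_1\Phi_1(\gamma)^{-1}}{f(0)p_2T},\qquad V^\gamma=\frac{\sigma_HP_2Z_2\Phi_2(\gamma)^{-1}}{f(0)p_1T},\qquad\Delta_t^\gamma=\frac{\sigma_tN_t1\{t\in\mathcal T_\gamma\}}{f(0)p_1p_2}.$$
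By Hoeffding's inequality, all $N_t$ and all rows of $Z_1,Z_2$ are $\tilde O(T)$. Hence $h^\gamma\in\mathcal B_K$ for some $K$, and $d^\gamma=d(h^\gamma)$ has entries $\tilde O(T^{-1})$. A second moment calculation gives
$$\|U^\gamma\|^2+\|V^\gamma\|^2=O_p(\sigma_H^2/T),$$
with a bound that does not depend on $\gamma$. By (S.1), every $h\in\mathcal H$ satisfies
$$\sum_{t\in\mathcal T_\gamma}\frac{f(0)}{\sigma_t}\langle d_t^\gamma,d_t(h)\rangle=\langle\Psi,d(h)\rangle-\sum_{t\notin\mathcal T_\gamma}\langle N_t,\Delta_t\rangle. \tag{S.6}$$
Let $\Gamma=f(0)\sum_{t\in\mathcal T_\gamma}\|d_t^\gamma\|^2/\sigma_t$. We show that $h^\gamma$ nearly minimizes $\mathcal Q$.

*Lower bound for $\mathcal Q$.* Write $\mathcal L_{ijt}(z)=\sigma_t\ell(z/\sigma_t)$, where $\ell''=f$. For small $x$, there is $\bar x=x+O(x^2)$ with $\ell'(\bar x)=f(0)x$. The tangent to $\ell$ at $\bar x$ shows that, for all $z$,
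$$\mathcal L_{ijt}(z)\ge f(0)xz-\tfrac12f(0)\sigma_tx^2-O(\sigma_t|x|^3).$$
For $t\in\mathcal T_\gamma$, apply this with $x=d^\gamma_{ijt}/\sigma_t=\tilde O(T^{\gamma-1})$. The cubic terms sum to $\tilde O(T^{-1}\sum_{t\in\mathcal T_\gamma}\sigma_t^{-2})=\tilde O(T^\gamma)$.

For $t\notin\mathcal T_\gamma$, put $a_t=\|d_t(h)\|_1/(p_1p_2)$. Since $\Delta_t=R'd_t(h)C/(p_1p_2)$, we have $\|\Delta_t\|\le M^2a_t$, and so $\langle N_t,\Delta_t\rangle=\tilde O(Ta_t)$. The lower bound in (S.2) is equivalent, up to constants, to the convex Huber function. Jensen's inequality therefore gives
$$\sum_{i,j}\mathcal L_{ijt}(d_{ijt}(h))\gtrsim T^2\min\{a_t^2/\sigma_t,a_t\}.$$
Minimizing over $a_t\ge0$, we obtain
$$\sum_{i,j}\mathcal L_{ijt}(d_{ijt}(h))-\langle N_t,\Delta_t\rangle\ge-\tilde O(\sigma_t).$$
These errors sum to $\tilde O(T^{1-\gamma})$. Together with (S.6), the two cases give
$$\min_{\mathcal H}\mathcal Q\ge-\Gamma/2-\tilde O(T^\gamma).$$

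*Upper bound at $h^\gamma$.* Expand $\ell$ on $\mathcal T_\gamma$, and use $\ell(x)\le\bar fx^2/2$ elsewhere. By (S.6) and (S.1),
$$\mathcal Q(h^\gamma)\le-\frac\Gamma2+\tilde O(T^\gamma)+\frac{\bar f}2\sum_{t\notin\mathcal T_\gamma}\frac{\|d_t^\gamma\|^2}{\sigma_t}\le-\frac\Gamma2+\tilde O(T^\gamma)+\epsilon_\gamma O_p(T\sigma_H).$$

*Conclusion.* By Assumption 4.1, the right side of (S.5) at $h^\gamma$ is at least a constant times $T^2\sigma_H^{-1}\|U^\gamma-U^*\|^2$. Therefore
$$\|U^\gamma-U^*\|^2\le\{\epsilon_\gamma O_p(1)+o_p(1)\}\,\sigma_H^2/T.$$
Also, $\|\Phi_1(\gamma)^{-1}-\Phi_1^{-1}\|\lesssim\epsilon_\gamma$. We have $E\|(I-P_1)Z_1\|^2=O(T^2)$, whereas $E\|Z_1\|^2\asymp T^3$. Apply Theorem 3.2, and let $T\to\infty$ and then $\gamma\uparrow1$. This proves the expansion.

The rows of $Z_1/\sqrt{p_2T}$ are i.i.d. with covariance $\tau(1-\tau)\Sigma_1$. Each is a sum of independent centered terms bounded by $M^2/\sqrt{p_2T}\to0$. They are therefore asymptotically normal and have bounded fourth moments. Markov's inequality transfers the normal limit to a random row of $\hat U$. The law of large numbers and (3) give the formula for $\mathcal D^2$. $\square$

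### S.3 Proof of Theorem 4.4

The proof combines a strict dual certificate, familiar from sparse recovery, with a level-set argument of the kind used in total variation minimization (Chambolle, 2005).

**Step 1: the fixed points.** Substituting one equation of (6) into the other gives a bounded, increasing, strictly concave map of $g_1$. At $x=0$, this map vanishes at the origin and has slope $2\mu_1\mu_2/\pi$ there. It has a positive fixed point exactly when this slope exceeds one. Since $g_l(0)=\omega_lm_l$, this proves (iii).

For $x>0$, the map is positive at the origin and so has a unique fixed point. The map is continuous and increasing in $x$. Hence $g_1$ and $g_2$ are nondecreasing, and they are continuous on $(0,\infty)$. As $x\downarrow0$, they converge to a solution at $x=0$ that is at least the largest one. So they are also continuous at zero.

Put $z_1=\mu_1m_2$ and $z_2=\mu_2m_1$, so that $G(z_l)=m_l$. Define $\chi_1(w,\xi)$ to be odd in $\xi$ and zero for $|\xi|\le z_1$. For $\xi>z_1$, let it be the unique $x>0$ with
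$$\alpha_1\{wx+bg_2(x)\}=\xi.$$
Define $\chi_2$ symmetrically. Both functions are continuous and bounded by a constant times $|\xi|$.

Let $(w,\xi)\sim\nu_1\otimes\mathcal N(0,1)$ and $(\tilde w,\eta)\sim\nu_2\otimes\mathcal N(0,1)$ be independent. Put $x=\chi_1(w,\xi)$ and $y=\chi_2(\tilde w,\eta)$. Then $x$ has the law stated in (i), with mass $m_1$ at zero and no other atom.

**Step 2: the certificate.** Define $s=\operatorname{sign}(x-y)$, with one exception. If $m_1>0$, then on the block $\{|\xi|\le z_1,\ |\eta|\le z_2\}$, where $x=y=0$, put
$$a=\frac{G(|\xi|)}{m_1},\qquad\tilde a=\frac{G(|\eta|)}{m_2},\qquad s=\frac{\xi}{z_1a}1\{a>\tilde a\}-\frac{\eta}{z_2\tilde a}1\{\tilde a>a\}.$$
The function $z/G(z)$ is strictly increasing, so $|s|\le1$. For each $\epsilon>0$, $|s|$ is bounded away from one on $\{|\xi|\le z_1-\epsilon,\ |\eta|\le z_2-\epsilon\}$. In all cases $s(x-y)=|x-y|$.

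We claim that
$$\xi/\alpha_1=wx+bE(\tilde ws\mid w,\xi),\qquad\eta/\alpha_2=\tilde wy-bE(ws\mid\tilde w,\eta),\qquad E(w\tilde ws)=0. \tag{S.7}$$
If $\xi>z_1$, the symmetry of $y$ and (6) give
$$E(\tilde ws\mid w,\xi)=E(\tilde w1\{|y|\le x\}\mid x)=g_2(x).$$
The first identity is then the definition of $\chi_1$. The case $\xi<-z_1$ is symmetric.

If $|\xi|\le z_1$, all contributions that are odd in $\eta$ vanish, and nothing remains when $\xi=0$. Otherwise, since $G(|\eta|)$ is uniform on $[0,1]$, the remaining contribution is
$$\omega_2\cdot\frac{\xi}{z_1a}\cdot m_2a=\frac{\xi}{\alpha_1b}.$$
This proves the first identity. The second is symmetric, and the third follows because the conditional mean is odd in $\xi$.

We now pass to the sample. Put $w_i=|r_i|$, $\tilde w_j=|c_j|$, and
$$\xi_i=\frac{2\operatorname{sign}(r_i)Z_{1i}}{\sqrt{p_2T\Sigma}},\qquad\eta_j=-\frac{2\operatorname{sign}(c_j)Z_{2j}}{\sqrt{p_1T\Sigma}}.$$
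The $\xi_i$ are i.i.d., symmetric, of unit variance and asymptotically normal. The same holds for the $\eta_j$. Hence the empirical laws of $(w_i,\xi_i)$ and $(\tilde w_j,\eta_j)$ converge weakly in probability to the laws of Step 1. No independence between the two families is needed.

Let $x_i^\dagger,y_j^\dagger,s_{ij}$ be the values of $x,y,s$ at these points. Define
$$\zeta_i=\frac{\xi_i}{\alpha_1}-w_ix_i^\dagger-\frac b{p_2}\sum_j\tilde w_js_{ij},\qquad\tilde\zeta_j=\frac{\eta_j}{\alpha_2}-\tilde w_jy_j^\dagger+\frac b{p_1}\sum_iw_is_{ij},$$
and $\bar s=(p_1p_2)^{-1}\sum_{i,j}w_i\tilde w_js_{ij}$. Then
$$\frac1{p_1}\sum_i\zeta_i^2+\frac1{p_2}\sum_j\tilde\zeta_j^2+|\bar s|=o_p(1). \tag{S.8}$$
Indeed, expand the squares and use (S.7). Each average becomes the integral of a bounded, almost everywhere continuous function against a product of the empirical laws. The limiting integrals are zero by (S.7).

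From now on, $\alpha_1,\alpha_2,b$ in the formulas for $\zeta_i$, $\tilde\zeta_j$ and $J$ below denote their values at sample size $T$. This does not affect (S.8).

**Step 3: the limit law.** Write $x_i=\beta u_i/r_i$ and $y_j=-\beta v_j/c_j$, and let $\hat x_i,\hat y_j$ be their values at $\hat h$. For $t\notin S$, replace $\mathcal L_{ijt}(d)$ by $f(0)d^2/(2\sigma_t)$. On $\mathcal B_K$, this changes $\mathcal Q$ by $O(\|d\|_\infty\|d\|^2)=\tilde O(T^{1/2})$.

By (S.1), the variables $\Delta_t$ with $t\notin S$ then separate from the rest. Their minimizers $\sigma_tN_t/\{f(0)p_1p_2\}$ are $\tilde O(T^{-1})$. Minimizing over all the $\Delta_t$ leaves a term free of $(x,y)$, plus
$$\frac{p_1p_2\sqrt\Sigma}{2\beta}\,\min_\delta J(x,y,\delta),$$
where
$$\begin{aligned}J(x,y,\delta)={}&\frac1{p_1}\sum_i\Big(\frac{w_i^2x_i^2}2-\frac{w_ix_i\xi_i}{\alpha_1}\Big)+\frac1{p_2}\sum_j\Big(\frac{\tilde w_j^2y_j^2}2-\frac{\tilde w_jy_j\eta_j}{\alpha_2}\Big)\\&+\frac b{p_1p_2}\sum_{i,j}w_i\tilde w_j|x_i-y_j+\delta|.\end{aligned}$$
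The prefactor is of order $T$.

The constraints of $\mathcal H$ read $\sum_iw_i^2x_i=\sum_j\tilde w_j^2y_j=0$. By symmetry and independence, $x^\dagger$ and $y^\dagger$ satisfy them after constant shifts of size $o_p(1)$. The corresponding $h$ lies in some $\mathcal B_K$ with probability tending to one. Theorem 3.2 therefore gives
$$J(\hat x,\hat y,\hat\delta)\le J(x^\dagger,y^\dagger,0)+o_p(1),$$
where $\hat\delta$ minimizes $J(\hat x,\hat y,\cdot)$.

Let
$$\mathsf e^2=\frac1{p_1}\sum_iw_i^2(\hat x_i-x_i^\dagger)^2+\frac1{p_2}\sum_j\tilde w_j^2(\hat y_j-y_j^\dagger)^2.$$
Since $\hat\delta$ is a weighted median of the numbers $\hat y_j-\hat x_i$, we have $|\hat\delta|\lesssim\mathsf e+O_p(1)$. The inequality $|z|\ge s_{ij}z$ is an equality at $z=x_i^\dagger-y_j^\dagger$. Hence
$$\begin{aligned}J(\hat x,\hat y,\hat\delta)-J(x^\dagger,y^\dagger,0)\ge{}&\frac{\mathsf e^2}2-\frac1{p_1}\sum_i\zeta_iw_i(\hat x_i-x_i^\dagger)\\&-\frac1{p_2}\sum_j\tilde\zeta_j\tilde w_j(\hat y_j-y_j^\dagger)+b\bar s\hat\delta.\end{aligned}$$
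By (S.8), $\mathsf e^2\le o_p(1)(1+\mathsf e)$. Thus $\mathsf e=o_p(1)$, which proves (i).

Two rows have the same ratio $\hat r_i/r_i$ exactly when they have the same $\hat x_i$. Weak convergence therefore gives $n_l/p_l\le m_l+o_p(1)$ for $l=1,2$. It remains to prove the reverse inequality when $m_1,m_2>0$.

**Step 4: derivatives of the noisy part.** Let $Y_1(h)$ be the part of $Y(D(h))$ that comes from $t\notin S$, and let
$$Q_1(h)=\sum_{t\notin S}\Big\{\frac{f(0)}{2\sigma_t}\|d_t(h)\|^2-\langle\Psi_t,d_t(h)\rangle\Big\}.$$
On $\mathcal B_K$, the expected loss from these periods is $\tilde O(T)$. Lemma S.3 and the expansion in Step 3 give $Y_1=Q_1+\tilde O(T^{3/4})$. Take $\lambda=T^{-9/8}$. Uniformly over directions $W$ with $\|W\|^2\lesssim T$,
$$\frac{Y_1(\hat h+\lambda W)-Y_1(\hat h)}\lambda=\langle\nabla Q_1(\hat h),W\rangle+\tilde O(T^{15/8}). \tag{S.9}$$

Put $\kappa=f(0)\sum_{t\notin S}\hat\Delta_tF_t/\sigma_t$. Apply (S.9) to the two directions $\Delta_t=\pm F_t1\{t\notin S\}$. The left side is nonnegative for both signs, because $\hat h$ is a minimizer and the noiseless periods are unaffected. Therefore
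$$p_1p_2\kappa-\sum_{t\notin S}F_tN_t=\tilde O(T^{15/8}).$$
The sum is $O_p(T^{3/2})$, so $\kappa=o_p(1)$.

Direct differentiation at $\hat h\in\mathcal H$ gives
$$-r_i\frac{\partial Q_1}{\partial u_i}=\frac{p_2\sqrt\Sigma}2\,w_i\Big(\frac{\xi_i}{\alpha_1}-w_i\hat x_i\Big)-p_2w_i^2\kappa,$$
$$c_j\frac{\partial Q_1}{\partial v_j}=\frac{p_1\sqrt\Sigma}2\,\tilde w_j\Big(\frac{\eta_j}{\alpha_2}-\tilde w_j\hat y_j\Big)+p_1\tilde w_j^2\kappa.$$
For a set $I$ of rows and a set $\tilde I$ of columns, put $\iota_{ij}=1\{i\in I\}-1\{j\in\tilde I\}$. Let $B=\sum_{t\in S}|F_t|=b\sqrt\Sigma$. By (S.8) and $\mathsf e=o_p(1)$, uniformly over $I$ and $\tilde I$,
$$-\sum_{i\in I}r_i\frac{\partial Q_1}{\partial u_i}+\sum_{j\in\tilde I}c_j\frac{\partial Q_1}{\partial v_j}=\frac B2\sum_{i,j}w_i\tilde w_js_{ij}\iota_{ij}+o_p(T^2). \tag{S.10}$$
The gradient entries have total absolute value $O_p(T^2)$. So (S.10) remains true when $r_i$ and $c_j$ on the left are replaced by $\tilde r_i=r_i+\hat u_i$ and $\tilde c_j=c_j+\hat v_j$.

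**Step 5: exactness.** For every $t\in S$, the number $1+\hat\Delta_t/F_t$ minimizes the same convex function
$$\phi\mapsto\sum_{i,j}|r_ic_j-\phi\tilde r_i\tilde c_j|.$$
We may replace all these numbers by one of them, say $\phi$. This changes neither the loss nor the loadings. Put
$$a_i=\tilde r_i/r_i,\qquad\tilde a_j=c_j/(\phi\tilde c_j).$$
By Lemma S.2, all these numbers are uniformly $1+o_p(1)$. The loss from the noiseless periods equals
$$\frac B2\sum_{i,j}w_i\tilde w_j|1-a_i/\tilde a_j|.$$

For any level $z$, let $I=\{i:a_i>z\}$ and $\tilde I=\{j:\tilde a_j>z\}$. Multiply $\tilde r_i$ by $e^{-\theta}$ for $i\in I$, and multiply $\tilde c_j$ by $e^{\theta}$ for $j\in\tilde I$. This path is feasible for small $\theta\ge0$, and it multiplies $a_i/\tilde a_j$ by $e^{-\theta\iota_{ij}}$. The ratio is strictly above one when $\iota_{ij}=1$, and strictly below one when $\iota_{ij}=-1$. The right derivative of the noiseless loss at $\theta=0$ is therefore
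$$-\frac B2\sum_{i,j}w_i\tilde w_j|\iota_{ij}|+o_p(T^2).$$

The directional derivative of $\rho_\tau$ is subadditive. So the right derivative of $Y_1$ along the path is at most the sum of its derivatives for the row move and the column move separately. Since $Y_1$ is convex in $U$ alone and in $V$ alone, each of these is at most the corresponding difference quotient in (S.9). By (S.10), their sum is at most
$$\frac B2\sum_{i,j}w_i\tilde w_js_{ij}\iota_{ij}+o_p(T^2).$$
The total derivative is nonnegative at a minimizer. Hence, uniformly in $z$,
$$\sum_{i,j}w_i\tilde w_j(|\iota_{ij}|-s_{ij}\iota_{ij})\le o_p(T^2). \tag{S.11}$$

Every term in (S.11) is nonnegative. Fix a small $\epsilon>0$, and keep only the rows with $|\xi_i|\le z_1-\epsilon$ and the columns with $|\eta_j|\le z_2-\epsilon$. Their proportions tend to $G(z_1-\epsilon)$ and $G(z_2-\epsilon)$. On these rows and columns, $|s_{ij}|$ is bounded away from one.

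Let $P(z)$ be the fraction of the retained rows that lie in $I$. Let $\tilde P(z)$ be the fraction of the retained columns that lie in $\tilde I$. By (S.11), uniformly in $z$,
$$\min\{P,1-P\}\le P(1-\tilde P)+(1-P)\tilde P=o_p(1).$$
Thus $P(z)$ decreases from one to zero while always staying within $o_p(1)$ of these two values. It must have a single jump of size $1-o_p(1)$. All rows contributing to that jump have exactly the same $a_i$, so
$$n_1/p_1\ge G(z_1-\epsilon)-o_p(1).$$
Letting $\epsilon\downarrow0$ proves (ii) for the rows. The same argument with $\tilde P$ proves it for the columns. $\square$

### S.4 Proof of Corollary 5.1

The errors are symmetric, so we may absorb the sign of $g_t$ into $E_t$ and take $\sigma_t=\theta^*|g_t|$. All loadings, factors and volatilities are uniformly $O_p(\sqrt{\log T})$. The normalization multiplies the factors by matrices tending to the identity. Hence $\Sigma_1\to_pk_2I/0.96$ and $\Sigma_2\to_pk_1I/0.96$.

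Let $\varphi$ be the standard normal density. For $1\ge u\ge(T\sqrt{\log T})^{-1}$, put $\xi_t=|g_t|^{-1}1\{|g_t|\ge u\}$. The conditional density of $g_t$ given the past is bounded and Lipschitz. Therefore
$$E(\xi_t\mid g_{t-1})=2\varphi(0.2g_{t-1})\log(1/u)+O(1),\qquad E\xi_t^2\lesssim1/u.$$

Let $w_t$ be either the constant one or an entry of the unnormalized $F_tF_t'$ or $F_t'F_t$. The martingale average $T^{-1}\sum_tw_t\{\xi_t-E(\xi_t\mid g_{t-1})\}$ has variance $O(\sqrt{\log T})$. Also, $E\varphi(0.2g_{t-1})=\sqrt{0.96/(2\pi)}$. The ergodic theorem gives
$$\frac1T\sum_tw_t\xi_t=2\sqrt{\frac{0.96}{2\pi}}\,(Ew_t)\log(1/u)+o_p(\log T).$$

With probability tending to one, $\min_t|g_t|\ge(T\sqrt{\log T})^{-1}$. Taking $u$ equal to this bound, and then $u=T^{-\gamma}/\theta^*$, yields
$$\sigma_H\log T\to_p\frac{\theta^*}2\sqrt{\frac{2\pi}{0.96}},\qquad\Phi_l-\Sigma_l\to_p0,\qquad\Phi_l(\gamma)-\gamma\Sigma_l\to_p0.$$
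The sum in Assumption 3.1(3) is at most $1/\sigma_H=O_p(\log T)$.

Every subsequence therefore has a further subsequence along which Assumptions 3.1 and 4.1 hold almost surely. Rational values of $\gamma$ suffice here, by monotonicity. Applying Theorem 4.2 conditionally gives the first limit.

For Gaussian errors, the row errors of the least squares regression are conditionally independent and normal, with covariance
$$\frac1{p_2T}\,\Sigma_1^{-1}\Big(\frac1T\sum_t\sigma_t^2F_tF_t'\Big)\Sigma_1^{-1}=\frac{\theta^{*2}}{k_2p_2T}\{I+o_p(1)\}.$$
Their projection on the column space of $R$ is negligible. The law of large numbers and (3) give the second limit. Substituting $f(0)=(2\pi)^{-1/2}$ gives the ratio. $\square$
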